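# Sharp rate conditions for the quantile-based nonadditive fixed effects model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2024) proves a functional central limit theorem for the coefficient function of a nonadditive fixed effects model when $n=o(T^{\kappa/(3+\delta)})$, where $T^{-\kappa}$ is the order of the individual OLS error. I find the weakest rate conditions under which the first-step error is uniformly negligible. Under the assumptions of that paper, the condition is $n=o(T^{2\kappa/3})$ for the original estimator and $n=o(T^{\kappa})$ for the best estimator. If the coefficient function has smoothness $s$ and the first-step errors have $p$ moments, the necessary and sufficient condition is $n=o(T^{2\kappa sp/(s+p)})$, with two other explicit exponents taking over when mixing is slow. A jackknife estimator attains each threshold, jointly for all coefficients and on the whole rank interval. I also obtain the minimax rate for every relation between $n$ and $T$, and asymptotically exact simultaneous confidence sets.

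## 1 Introduction

When one unobserved rank drives all the coefficients of a linear model, heterogeneous causal effects are described by a single function of that rank. Liu (2024) develops this idea for panel data in the model
$$
Y_{it}=X_{it}^\top\beta(U_i)+V_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1}
$$
The rank $U_i\sim\mathrm{Unif}(0,1)$ may depend on the $K$ regressors in any way, and $x^{*\top}\beta(u)$ increases in $u$ for a known vector $x^*$.

Liu's *sorting estimator* $\hat\beta(\tau)$ is the individual OLS estimate $\hat\beta_i$ with the $\lceil n\tau\rceil$th smallest value of $x^{*\top}\hat\beta_i$. Suppose that the OLS errors have mean norm $O(T^{-\kappa})$ and that $n=o(T^{\kappa/(3+\delta)})$ for some $\delta>0$. Theorem 4 of that paper then gives, coordinate by coordinate,
$$
\sqrt n\,\big(\hat\beta(\cdot)-\beta(\cdot)\big)\rightsquigarrow\beta'(\cdot)\,\mathbb G(\cdot)\quad\text{in }\ell^\infty(0,1)^K, \tag{2}
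$$
where $\mathbb G$ is a standard Brownian bridge. In the usual case $\kappa=1/2$, this requires $T$ to grow faster than $n^6$, because the proof recovers the exact order of all $n$ ranks.

The limit in (2) is that of the infeasible estimator
$$
\beta^o(\tau)=\beta(U_{n:\lceil n\tau\rceil}), \tag{3}
$$
where $U_{n:j}$ is the $j$th smallest rank. I ask how large $n$ can be if a feasible estimator is to stay within $o_p(n^{-1/2})$ of $\beta^o$. The answer has four parts.

First, under Liu's assumptions the exact condition is $n=o(T^{2\kappa/3})$ for the sorting estimator. A new estimator needs only $n=o(T^\kappa)$, and no estimator does better.

Second, I find the exact condition for every smoothness $s\ge1$, moment order $p\ge1$ and polynomial mixing exponent $a\ge0$. This is the main result, Theorem 5. Liu's assumptions correspond to $s=p=1$. With $\kappa=1/2$ and sufficiently fast mixing, the condition is
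$$
n^{1/s+1/p}=o(T).
$$
Thus $n$ can be any power of $T$ when $s$ and $p$ are large. Table 1 gives examples.

Third, I find the minimax rate for $\beta$ in the supremum norm, with no restriction linking $n$ and $T$.

Finally, I construct simultaneous confidence sets that need neither resampling nor an estimate of $\beta'$.

**Table 1.** Exponent $b$ in the condition $n=o(T^b)$ when $\kappa=1/2$.

| Setting | Liu (2024) | Sorting estimator, exact | Best estimator, exact |
|---|---|---|---|
| $s=p=1$ | $<1/6$ | $1/3$ | $1/2$ |
| $s=p=2$ | $<1/6$ | $1/2$ | $1$ |
| $s=3,\ p=4,\ a=0$ | $<1/6$ | $2/3$ | $4/3$ |
| $s=3,\ p=4,\ a\ge6/7$ | $<1/6$ | $2/3$ | $12/7$ |
| $s=p=10,\ a\ge5/2$ | $<1/6$ | $5/6$ | $5$ |

Necessity is meant in the minimax sense throughout. The least favorable laws may change with the sample size, while the constants in the assumptions stay fixed.

**Literature.** Apart from Liu (2024), the closest work concerns the distribution of a scalar individual effect. Okui and Yanagi (2019) prove a functional central limit theorem under $n^{3+\epsilon}/T^4\to0$. For individual means they use three derivatives of the distribution function, more than four moments and a mixing condition. The corresponding case of (1) has exponent $12/7$ in Table 1.

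Jochmans and Weidner (2024) reach $n/T^4\to0$ by bias correction. They assume location-scale noise whose variance is uniformly of order $1/T$ and is smoothly related to the individual effect. This structure lets them use less smoothness and fewer moments than I need for the same exponent, so the two results are not nested. I impose no such structure, and with fast mixing my exponent exceeds four once $1/s+1/p<1/4$. My results also cover the ends of the support, where the density of $x^{*\top}\beta(U_i)$ jumps.

Galvao, Hounyo and Lin (2026) study a different target, a quantile among the observed units, with normal inference for $n=O(T^{3/2})$. Durot and Mukherjee (2024) give minimax rates for deconvolution with vanishing noise and no smoothness. Chao and Dobriban (2023) study density estimation under perturbations with a bounded second moment, where a related trade-off between smoothness and moments appears.

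Several ingredients are borrowed. The bias correction is a split-panel jackknife (Dhaene and Jochmans, 2015), with weights taken from the classical polarization formula (see Ramshaw, 1989). Koltchinskii and Li (2023) also remove Taylor terms by using separate subsamples. The link between the gradient of a quantile and the underlying random vector appears in Gouriéroux, Laurent and Scaillet (2000). One lower-bound construction uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and, for binomial mixtures, Tian, Kong and Valiant (2017).

**Paper structure and notation.** Section 2 gives the assumptions and the limits of identification. Section 3 constructs the estimator and develops its theory, and Section 4 concludes. The main proofs are in Appendix A and the supporting lemmas in Appendix B.

Primes denote derivatives, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $e_k$ is the $k$th unit vector. The empirical distribution function of the ranks is $F_{n,U}$. Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $T$, the tuning parameters or the particular law of the data.

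## 2 Model and Identification

### 2.1 Formal assumptions and results

Fix real numbers $s\ge1$, $p\ge1$, $\kappa>0$, $a\ge0$, $M\ge1$ and $0<L<M\|x^*\|$. Put
$$
r=\lceil s\rceil-1,\qquad d=\lceil p\rceil-1,\qquad m=\max\{1,d\},\qquad \ell=\lfloor T/(2m-1)\rfloor .
$$
Define separated blocks of periods $B_j=\{2(j-1)\ell+1,\dots,(2j-1)\ell\}$ for $j=1,\dots,m$. If $p\le2$, the only block is the whole sample.

**Assumption 1** (Sampling). Individual $i$ has an unobserved type $W_i$, and $U_i\sim\mathrm{Unif}(0,1)$ is a function of $W_i$. The elements $(W_i,(X_{it},V_{it})_{t\le T})$ are iid over $i$.

**Assumption 2** (Smoothness and monotonicity). On $[0,1]$, the function $\beta$ has continuous derivatives of orders $1,\dots,\max\{1,r\}$, each bounded in norm by $M$. For all $u,\tilde u\in[0,1]$,
$$
\|\beta^{(r)}(u)-\beta^{(r)}(\tilde u)\|\le M|u-\tilde u|^{s-r},\qquad x^{*\top}\beta'(u)\ge L .
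$$

Let $\alpha_i$ be the strong mixing coefficient at lag $\ell$ under the conditional law given $W_i$. That is, $\alpha_i$ is the supremum of
$$
|P(A\cap B\mid W_i)-P(A\mid W_i)P(B\mid W_i)|
$$
over $t$, events $A$ determined by the individual's regressors and errors up to period $t$, and events $B$ determined by those from period $t+\ell$ on. We always have $\alpha_i\le1/4$.

**Assumption 3** (First-step error). There is a $K\times K$ matrix $H_i$, a function of $W_i$, such that the pairs
$$
Z_{ij}=\Big(H_i\frac1\ell\sum_{t\in B_j}X_{it}X_{it}^\top-I_K,\ \ H_i\frac1\ell\sum_{t\in B_j}X_{it}V_{it}\Big),\qquad j=1,\dots,m, \tag{4}
$$
satisfy the following conditions.

(i) $E\|Z_{ij}\|^p\le MT^{-\kappa p}$.

(ii) If $p>1$, then $E[Z_{ij}\mid W_i]=0$.

(iii) If $p>2$, then also $E\alpha_i\le MT^{-a}$.

Let $\mathcal P_T$ be the class of laws satisfying (1) and Assumptions 1–3. Define
$$
\gamma_1=\frac{\kappa p}{s+p},\qquad \gamma_2=\frac{2\kappa+a(1-2/p)}{s+2},\qquad \gamma_3=\frac{2\kappa}{s+1+2/p}, \tag{5}
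$$
and
$$
\gamma=\begin{cases}
\gamma_1&\text{if }p\le2\text{ or }a\ge s\gamma_1,\\
\gamma_2&\text{if }p>2\text{ and }\gamma_3<a<s\gamma_1,\\
\gamma_3&\text{otherwise.}
\end{cases} \tag{6}
$$

Fix a vector $v$ with nonzero coordinates, $\|v\|<M$ and $x^{*\top}v>L$. The first result shows that $T$ periods cannot determine $\beta$ more accurately than order $T^{-s\gamma}$, however many individuals are observed.

**Theorem 1** (Limits of identification). *Fix $\tau_0\in(0,1)$. There is $c>0$ such that, for all large $T$, the class $\mathcal P_T$ contains laws $P_0$ and $P_1$ under which $(Y_{it},X_{it})_{t\le T}$ has the same distribution. Their coefficient functions are $uv$ and $g_T(u)v$, where $g_T$ is increasing and*
$$
g_T(\tau_0)\le\tau_0-cT^{-s\gamma}.
$$

These laws have serially dependent errors. The exponent $\gamma_1$ cannot be improved by excluding such errors.

**Proposition 2** (Independent Gaussian errors). *Let $\bar\gamma>\gamma_1$ and $D>0$. In Theorem 1, replace $\gamma$ by $\bar\gamma$, and replace equality of distributions by total variation distance at most $T^{-D}$. The result then holds with errors that, given $W_i$, are Gaussian and independent over time.*

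In particular, let $n\asymp T^b$ with $b>2s\gamma_1$. Choose $D>b$ and $\bar\gamma<b/(2s)$. The two samples are then asymptotically indistinguishable, so no estimator is uniformly $\sqrt n$-consistent even with independent Gaussian errors.

### 2.2 Model interpretation

The case $s=p=1$ contains the setting of Liu's Theorem 4. Assumptions 8 and 10 of that paper give Assumption 2. Let $W_i$ consist of $U_i$ and all the regressors, and take $H_i=(T^{-1}\sum_tX_{it}X_{it}^\top)^{-1}$. Then $Z_{i1}=(0,\hat\beta_i-\beta(U_i))$. Assumption 3 becomes Liu's Assumption 9, read as a bound uniform in $T$, which is how the proofs there use it.

Conversely, my counterexamples for $p=1$ in Theorem 1 and Proposition 6 have conditionally centered errors and satisfy $\max_i\|\hat\beta_i-\beta(U_i)\|\to0$. Adding Liu's orthogonality and first-step consistency conditions therefore leaves the thresholds unchanged.

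For larger $p$, suppose that each series is stationary given $W_i$, and take $H_i=E[X_{it}X_{it}^\top\mid W_i]^{-1}$. Part (ii) is then the projection condition $E[X_{it}V_{it}\mid W_i]=0$, so lagged outcomes may be regressors. For $p\ge2$, Burkholder's inequality gives part (i) with $\kappa=1/2$ when the centered summands in (4) are martingale differences with bounded $p$th moments. Yokoyama (1980) gives corresponding bounds under mixing. With $a=0$, part (iii) imposes nothing.

Parts (i) and (iii) restrict only averages over the population. A minority of individuals may have volatile errors, persistent errors or regressors that barely move, and this minority may depend on the rank in any way. This freedom explains $\gamma_1$. Changing an $s$-smooth quantile function by $h^s$ on a window of length $h$ moves a share $h^s$ of the population by a distance $h$. Hiding that movement in noise uses $h^{s+p}$ of the available $p$th moment $T^{-\kappa p}$.

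## 3 Estimation

### 3.1 Estimation

If $\|x-x^*\|\le L/(2M)$, then $x^\top\beta(u)$ is increasing in $u$. It is therefore the quantile function $Q_x$ of $x^\top\beta(U_i)$. For $0<\eta\le L/(2M)$, this gives the exact identity
$$
\beta_k(\tau)=\frac{Q_{x^*+\eta e_k}(\tau)-Q_{x^*}(\tau)}{\eta}.
$$
Inserting sample quantiles of the fitted values and letting $\eta\to0$ gives the sorting estimator, which carries the whole error of one individual. I keep $\eta$ positive and correct the quantiles.

Fix an infinitely differentiable kernel $\chi$ supported in $[0,1]$, with $\int\chi=1$ and $\int z^j\chi(z)\,dz=0$ for $1\le j\le r$. A suitable polynomial times a bump function has these properties. For nonempty $S\subseteq\{1,\dots,m\}$, put
$$
w_S=(-1)^{m-|S|}\,|S|^m/m! .
$$
These weights sum to one by Lemma B.3. For $m=2$ they are the half-panel jackknife weights. Given positive tuning parameters $h$, $\lambda$ and $\eta$, proceed as follows.

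*Step 1.* For every $i$ and $S$, compute the OLS estimate $\hat\beta_{iS}$ from the periods in $\bigcup_{j\in S}B_j$. Set it to zero if the Gram matrix is singular.

*Step 2.* For each $x\in\{x^*,x^*+\eta e_1,\dots,x^*+\eta e_K\}$, let $\hat y_x$ be the $\lceil n/2\rceil$th smallest value of $x^\top\hat\beta_{i,\{1,\dots,m\}}$. Define
$$
\hat F_x^\pm(y)=\frac1n\sum_{i=1}^n\sum_Sw_S\int_0^1\chi(z)\,\mathbf 1\{x^\top\hat\beta_{iS}\le y\pm hz\}\,dz. \tag{7}
$$
Let $\hat F_x(y)$ equal $\hat F_x^+(y)$ for $y\le\hat y_x$ and $\hat F_x^-(y)$ for $y>\hat y_x$. The kernel thus points toward the center of the distribution, which avoids boundary bias.

*Step 3.* Put
$$
\underline y_x=\sup\{y\le\hat y_x:\hat F_x(y)\le\lambda\},\qquad \overline y_x=\inf\{y\ge\hat y_x:\hat F_x(y)\ge1-\lambda\}.
$$
Let $\hat Q_x(\tau)=\inf\{y\in[\underline y_x,\overline y_x]:\hat F_x(y)\ge\tau\}$, with value $\overline y_x$ if this set is empty.

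*Step 4.* For $k=1,\dots,K$ and $\tau\in(0,1)$, set
$$
\tilde\beta_k(\tau)=\frac{\hat Q_{x^*+\eta e_k}(\tau)-\hat Q_{x^*}(\tau)}{\eta}. \tag{8}
$$

### 3.2 Uniform consistency

All the upper bounds for $\tilde\beta$ follow from one finite-sample inequality.

**Proposition 3** (Oracle approximation). *There are positive constants $C_0$, $C$ and $h_0$ with the following property. Let $n\ge2$, $T^{-\gamma}\le h\le h_0$, $0<\eta\le L/(2M)$ and*
$$
\lambda\ge C_0\Big(h^s+\sqrt{\frac{h\log n}{n}}+\frac{\log n}{n}\Big). \tag{9}
$$
*Then, for every $P\in\mathcal P_T$,*
$$
P\Big(\sup_{0<\tau<1}\|\tilde\beta(\tau)-\beta^o(\tau)\|>C\lambda/\eta\Big)\le C/n .
$$

**Theorem 4** (Uniform consistency at the minimax rate). *Let $n,T\to\infty$ in any manner, and put $\rho_{nT}=n^{-1/2}+T^{-s\gamma}$. Take $h=T^{-\gamma}$, $\eta=L/(2M)$ and $\lambda=C_1\rho_{nT}$ for a sufficiently large constant $C_1$. Then, uniformly over $\mathcal P_T$,*
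$$
\sup_{0<\tau<1}\|\tilde\beta(\tau)-\beta(\tau)\|=O_p(\rho_{nT}).
$$
*Conversely, for each $k$ and $\tau_0\in(0,1)$ there is $c>0$ such that, for all large $n$ and $T$, every estimator $\check\beta$ satisfies*
$$
\sup_{P\in\mathcal P_T}P\big(|\check\beta_k(\tau_0)-\beta_k(\tau_0)|\ge c\rho_{nT}\big)\ge1/4 .
$$

### 3.3 Asymptotic normality

Call an estimator $\check\beta$ *oracle equivalent* if, for every $\epsilon>0$,
$$
\sup_{P\in\mathcal P_T}P\Big(\sqrt n\sup_{0<\tau<1}\|\check\beta(\tau)-\beta^o(\tau)\|>\epsilon\Big)\to0 . \tag{10}
$$

**Theorem 5** (Uniform asymptotic normality). *Let $n,T\to\infty$. An oracle equivalent estimator exists if and only if*
$$
n=o(T^{2s\gamma}). \tag{11}
$$

*(i) Suppose that (11) holds. Choose $\delta_n\to0$ with $\delta_n\ge1/\log n$ and $\delta_n^3\ge\sqrt n\,T^{-s\gamma}$, and take*
$$
h=(\delta_n^3/\sqrt n)^{1/s},\qquad\lambda=\delta_n^2/\sqrt n,\qquad\eta=\delta_n .
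$$
*Then $\tilde\beta$ is oracle equivalent. Along any sequence of laws in $\mathcal P_T$ with a common coefficient function $\beta$,*
$$
\sqrt n\,(\tilde\beta-\beta)\rightsquigarrow\beta'\,\mathbb G\quad\text{in }\ell^\infty(0,1)^K .
$$

*(ii) Suppose that (11) fails. Fix $k$ and $\tau_0$, and take $P_0$ and $P_1$ from Theorem 1. Suppose that an estimator of $\beta_k(\tau_0)$ has the normal limit prescribed by (2) along $P_0$. Then along $P_1$, its error multiplied by $\sqrt n$ is the sum of a term with that centered normal limit and a nonrandom bias of absolute value at least $c\sqrt n\,T^{-s\gamma}\not\to0$.*

For $s=p=1$, condition (11) is $n=o(T^\kappa)$. The tuning in part (i) does not use $L$ or $M$. The choice $\delta_n=1/\log n$ does not use $\kappa$ or $a$ either, and it is valid whenever $n\log^6n\le T^{2s\gamma}$.

The sorting estimator has a lower threshold, which does not improve with smoothness.

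**Proposition 6** (Sorting estimator). *Suppose that Assumptions 1 and 2 hold and that*
$$
E\|\hat\beta_i-\beta(U_i)\|^p\le MT^{-\kappa p}. \tag{12}
$$
*Let $n,T\to\infty$. If $n=o(T^{2\kappa p/(p+2)})$, then $\sqrt n\sup_\tau\|\hat\beta(\tau)-\beta^o(\tau)\|=o_p(1)$ uniformly over these laws, and (2) holds for fixed $\beta$. Otherwise, (2) fails along a sequence of laws in $\mathcal P_T$ that satisfy (12) and have $\beta(u)=uv$.*

For inference, fix a critical value $c_*>0$ and define
$$
\mathcal C_n(\tau)=\Big\{b\in\mathbb R^K:\ \|b-\tilde\beta(u)\|\le\sqrt{\delta_n/n}\ \text{ for some }u\in(0,1)\text{ with }|u-\tau|\le c_*/\sqrt n\Big\}.
$$

**Corollary 7** (Simultaneous confidence sets). *In the setting of Theorem 5(i), uniformly over $\mathcal P_T$,*
$$
P\big(\beta(\tau)\in\mathcal C_n(\tau)\text{ for all }\tau\in(0,1)\big)\to P\big(\sup_u|\mathbb G(u)|\le c_*\big).
$$

The usual Kolmogorov critical values therefore apply, whatever the number of regressors.

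## 4 Conclusion

Oracle inference on the coefficient function in (1) is possible exactly when $n=o(T^{2s\gamma})$. Below this threshold, a difference of jackknifed quantile estimators behaves as if the individual coefficients were observed. At or above it, the model contains observationally equivalent coefficient functions whose distance is at least of the order of the sampling error.

Two questions remain open. The estimator takes $s$ and $p$ as given, and I do not study how to choose them from the data. For serially independent errors, Proposition 2 settles the power of $T$ in the threshold but leaves room for subpolynomial factors.

## Appendix A: Main Proofs

In both appendices, write $\sigma=T^{-\kappa}$, $h_T=T^{-\gamma}$ and $q(h)=\min\{h,T^{-a}\}$.

### Proof of Theorem 1

**Design.** Let the regressors be nonrandom. They run cyclically through a fixed basis of $\mathbb R^K$ containing $x^*$, and the cycle restarts at the first period of every block. All blocks then have the same average Gram matrix, whose eigenvalues are bounded away from zero for $\ell\ge K$. Let $H_i$ be its inverse.

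For an increasing function $g$, put $\beta(u)=g(u)v$, $\theta_i=g(U_i)$ and $V_{it}=X_{it}^\top v\,\xi_{it}$. Then
$$
Y_{it}=X_{it}^\top v\,(\theta_i+\xi_{it}),\qquad Z_{ij}=\Big(0,\ \frac1\ell\sum_{t\in B_j}c_t\xi_{it}\Big), \tag{A.1}
$$
with nonrandom vectors $c_t$ satisfying $\|c_t\|\le C$.

The type $W_i$ records $U_i$ and whether the individual is *quiet* or *noisy*. Quiet individuals have $\xi_{it}=0$. Suppose that noisy individuals form a share $\pi$ of the population, and that their $\xi_{it}$ are conditionally centered and bounded by $A$. Then Assumption 3(ii) holds, and
$$
E\|Z_{ij}\|^p\le C\pi A^p,\qquad E\alpha_i\le\pi/4. \tag{A.2}
$$

Let $h=h_T$ and $\Delta(y)=\epsilon h^s\psi((y-\tau_0)/h)$, where $\epsilon$ is a small constant and $\psi$ is chosen below. Take $g=\mathrm{id}$ under $P_0$ and $g=g_T=(\mathrm{id}+\Delta)^{-1}$ under $P_1$. The density of $\theta_i$ on $[0,1]$ is then $1$ under $P_0$ and $1+\Delta'$ under $P_1$.

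Lemma B.2 will give Assumption 2 and the separation at $\tau_0$. It remains to choose $\psi$ and the noise so that Assumption 3 holds and the path $(\theta_i+\xi_{it})_{t\le T}$ has the same law under $P_0$ and $P_1$.

**First case of (6).** Divide the periods into consecutive spells of length $\ell$, the last possibly shorter. For large $T$ there are at most $N=2m$ spells. Let $\psi$ be the $N$th derivative of a smooth function supported in $[-1,1]$, chosen so that $\psi(0)=1$. Integration by parts gives
$$
\int y^j\Delta'(y)\,dy=0,\qquad j=0,\dots,N. \tag{A.3}
$$

Write $\Delta'=\Delta'_+-\Delta'_-$ for the positive and negative parts. Under both laws, let the $\theta_i$ of quiet individuals have subdensity $1-\Delta'_-$. Let those of noisy individuals have subdensity $\Delta'_-$ under $P_0$ and $\Delta'_+$ under $P_1$. The total densities are as required, and noisy individuals have $|\theta_i-\tau_0|\le h$.

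For a noisy individual, let $\theta_i+\xi_{it}$ be constant within spells and conditionally independent across spells. It takes the values $\tau_0\pm h$ with probabilities $\frac12\{1\pm(\theta_i-\tau_0)/h\}$. Then $E[\xi_{it}\mid W_i]=0$, $|\xi_{it}|\le2h$ and $\alpha_i=0$.

The conditional probability of each noisy path is a polynomial in $\theta_i$ of degree at most $N$. By (A.3), its integrals against $\Delta'_+$ and $\Delta'_-$ agree. The path laws therefore coincide.

Finally, $\pi\le C\epsilon h^s$. By (A.2) and Lemma B.1,
$$
E\|Z_{ij}\|^p\le C\epsilon h^{s+p}=C\epsilon\sigma^p,
$$
which is at most $M\sigma^p$ for small $\epsilon$.

**Second and third cases of (6).** Write $q=q(h)$. By Lemma B.1, $h^s\le q\le h$ and $q^{1-2/p}\sigma^2=h^{s+2}$. Put
$$
A=(\epsilon h^{s+2}/q)^{1/2}\le\sqrt\epsilon\,h .
$$
Choose a smooth function $\omega_0:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\omega_0'=1$ on $[-1/4,1/4]$. Let $\omega(y)=(q/h)\,\omega_0((y-\tau_0)/h)$ and $\Omega(y)=\int_{-\infty}^y\omega$.

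Under $P_0$, an individual is noisy with probability $\omega(\theta_i)$. A noisy individual has $\xi_{it}=\pm A$, with one fair sign, independent of $W_i$, for all $t\le T$. Every path is constant, and its value has distribution function
$$
y+\tfrac12\{\Omega(y+A)+\Omega(y-A)-2\Omega(y)\}=y+\epsilon h^s\psi\Big(\frac{y-\tau_0}{h}\Big),
$$
where
$$
\psi(z)=\frac12\int_{-1}^1(1-|w|)\,\omega_0'(z+Aw/h)\,dw .
$$
For $\epsilon\le1/16$, this $\psi$ is supported in $[-2,2]$ and has $\psi(0)=1/2$. Each of its derivatives is bounded independently of $T$ and $\epsilon$, so Lemma B.2 applies.

Under $P_1$, let everyone be quiet. The path laws then coincide, and $P_1$ satisfies Assumption 3 trivially. Under $P_0$ we have $\pi\le2q$. Hence (A.2) gives $E\alpha_i\le T^{-a}$ and
$$
E\|Z_{ij}\|^p\le CqA^p=C\epsilon^{p/2}\big(q^{2/p-1}h^{s+2}\big)^{p/2}=C\epsilon^{p/2}\sigma^p .
$$
Assumption 3 follows for small $\epsilon$. ∎

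### Proof of Proposition 2

Put $h=T^{-\bar\gamma}$ and $\nu=\sigma h^{-s/p}$. Then $h/\nu=T^{-b_0}$, where $b_0=\kappa(\bar\gamma/\gamma_1-1)>0$. Choose $N$ with $(N+1)b_0>D$. Use the design and subdensities from the first case above, with this $h$ and this $N$.

Give noisy individuals iid errors $\xi_{it}\sim\mathcal N(0,T\nu^2)$. Quiet individuals have variance zero. Then $\alpha_i=0$, and (A.1) gives $E\|Z_{ij}\|^p\le C\epsilon h^s\nu^p=C\epsilon\sigma^p$. Both laws belong to $\mathcal P_T$ for small $\epsilon$.

The quiet parts of the two path laws agree. For a noisy individual, the time average of the path is $\mathcal N(\theta_i,\nu^2)$. The deviations from this average are independent of it, and their law does not depend on $\theta_i$. The total variation distance is therefore at most $\|\Delta'*\phi_\nu\|_{L^1}$, where $\phi_\nu$ is the $\mathcal N(0,\nu^2)$ density.

Expand $\phi_\nu(\cdot-y)$ to order $N$ around $y=\tau_0$. For $|y-\tau_0|\le h$, the remainder has $L^1$ norm at most $C(h/\nu)^{N+1}$. The polynomial terms integrate to zero against $\Delta'$ by (A.3). The distance is thus at most $CT^{-(N+1)b_0}$, which is below $T^{-D}$ for large $T$. ∎

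### Proof of Proposition 3

Fix one of the $K+1$ vectors $x$ and drop it from the notation. Put
$$
g(u)=x^\top\beta(u),\qquad\theta_i=g(U_i),\qquad\hat\theta_{iS}=x^\top\hat\beta_{iS},\qquad[y_0,y_1]=[g(0),g(1)].
$$
Then $L/2\le g'\le C$. On $[y_0,y_1]$, the distribution function of $\theta_i$ is $F=g^{-1}$, and its density is at most $2/L$. Let $F_n$ be the empirical distribution function of the $\theta_i$.

**Bias.** By Assumption 2 and the formulas for the derivatives of an inverse, $F^{(r)}$ is Hölder continuous on $[y_0,y_1]$ with exponent $s-r$ and constant $C$. Taylor's formula and the vanishing moments of $\chi$ give
$$
\Big|\int_0^1\chi(z)F(y\pm hz)\,dz-F(y)\Big|\le Ch^s\qquad\text{if }y,\ y\pm h\in[y_0,y_1].
$$
The function $f(\theta)=\int_0^1\chi(z)\mathbf 1\{\theta\le y\pm hz\}\,dz$ satisfies the conditions of Lemma B.4(ii). Its mean $Ef(\theta_i)$ is the integral in the last display. Hence
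$$
|E\hat F^\pm(y)-F(y)|\le Ch^s\qquad\text{if }y,\ y\pm h\in[y_0,y_1]. \tag{A.4}
$$

**Fluctuation.** For $|\tilde y-y|\le h$, write
$$
\mathbf 1\{\hat\theta_{iS}\le\tilde y\}-\mathbf 1\{\theta_i\le y\}=\mathbf 1\{\hat\theta_{iS}\le\tilde y,\ \theta_i>y\}-\mathbf 1\{\hat\theta_{iS}>\tilde y,\ \theta_i\le y\}.
$$
Each event on the right implies $|\theta_i-y|\le2h$ or $|\hat\theta_{iS}-\theta_i|>h$. By Lemma B.4(i), each has probability at most $Ch$.

Apply Lemma B.5 to the pairs $(\hat\theta_{iS},\theta_i)$ for each $S$. Integrate against $\chi$ with $\tilde y=y\pm hz$, and sum with the weights $w_S$. Since $\int\chi=\sum_Sw_S=1$, with probability at least $1-C/n$,
$$
\sup_{y\in\mathbb R}\big|\hat F^\pm(y)-F_n(y)-E[\hat F^\pm(y)-F_n(y)]\big|\le C\Big(\sqrt{\frac{h\log n}{n}}+\frac{\log n}{n}\Big). \tag{A.5}
$$

Lemma B.4(i) also shows that $P(\hat\theta_{iS}\le y_0+h)$ and $P(\hat\theta_{iS}\ge y_1-h)$ are at most $Ch$. Choose $h_0\le1$ so that this bound is at most $1/4$. Hoeffding's inequality then gives $y_0+h<\hat y<y_1-h$ with probability at least $1-2e^{-n/8}$.

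On this event, for every $y\in[y_0,y_1]$, the sign used in Step 2 is one to which (A.4) applies. For large $C_0$, conditions (9), (A.4) and (A.5) therefore imply that, with probability at least $1-C/n$,
$$
y_0<\hat y<y_1,\qquad\sup_{y_0\le y\le y_1}|\hat F(y)-F_n(y)|\le\lambda. \tag{A.6}
$$

**Inversion.** Work on the event where (A.6) and (B.3) hold. Almost surely, $F_n(y_0)=0$, $F_n(y_1)=1$ and all jumps of $F_n$ equal $1/n$. Thus $\hat F(y_0)\le\lambda$ and $\hat F(y_1)\ge1-\lambda$, so $y_0\le\underline y\le\overline y\le y_1$. The definitions of $\underline y$ and $\overline y$, with (A.6) and the right continuity of $F_n$, give
$$
F_n(\underline y-)\le2\lambda,\qquad F_n(\overline y)\ge1-2\lambda .
$$

Fix $\tau$ and write $Q=\hat Q(\tau)$. If $Q>\underline y$, then $\hat F<\tau$ on $[\underline y,Q)$, so $F_n(Q-)\le\tau+\lambda$. If $Q<\overline y$, there are points at or arbitrarily close to the right of $Q$ where $\hat F\ge\tau$, so $F_n(Q)\ge\tau-\lambda$. The last display covers the two endpoint cases. In all cases,
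$$
|F_n(Q)-\tau|\le2\lambda+1/n .
$$

Write $Q=g(\hat u)$ with $\hat u\in[0,1]$, so that $F_n(Q)=F_{n,U}(\hat u)$. Then
$$
|F_{n,U}(\hat u)-F_{n,U}(U_{n:\lceil n\tau\rceil})|\le2\lambda+2/n .
$$
By (B.3) and (9), $|\hat u-U_{n:\lceil n\tau\rceil}|\le C\lambda$. Since $g'\le C$, this proves
$$
\sup_{0<\tau<1}|\hat Q_x(\tau)-x^\top\beta^o(\tau)|\le C\lambda .
$$
Take a union bound over the $K+1$ vectors $x$ and substitute into (8). ∎

### Proof of Theorem 4

If $h\le1/\log n$, then $\sqrt{h\log n/n}\le n^{-1/2}$. Otherwise, $\sqrt{h\log n/n}\le C(\log n)^{-s}\le Ch^s$. Thus (9) holds for large $C_1$, and Proposition 3 bounds $\tilde\beta-\beta^o$. Also,
$$
\sup_\tau\|\beta^o(\tau)-\beta(\tau)\|\le M\Big(\sup_{0\le u\le1}|F_{n,U}(u)-u|+\frac1n\Big)=O_p(n^{-1/2}).
$$
This proves the upper bound.

For the lower bound, consider two laws whose $n$-fold products have total variation distance at most $1/2$. Under one of them, any estimator errs by at least half the distance between their parameters with probability at least $1/4$. Theorem 1 supplies such a pair with distance $cT^{-s\gamma}$.

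For a second pair, use the design (A.1) with everyone quiet. Apply Lemma B.2 with fixed $\psi$, a fixed small $h$ and $\epsilon=\epsilon_1n^{-1/2}$. The chi-square divergence for one individual is at most $\int(\Delta')^2\le C\epsilon_1^2/n$. For a small constant $\epsilon_1$, the product laws have total variation distance at most $1/2$. Their parameters differ by at least $cn^{-1/2}$. Use whichever pair has the larger separation. ∎

### Proof of Theorem 5

(i) The tuning gives $T^{-\gamma}\le h\le n^{-1/(2s)}$ for large $n$. It also gives $h^s=\delta_n\lambda$ and $\lambda\ge n^{-1/2}/\log^2n$. The conditions of Proposition 3 therefore hold eventually. With probability at least $1-C/n$,
$$
\sqrt n\sup_\tau\|\tilde\beta(\tau)-\beta^o(\tau)\|\le C\delta_n. \tag{A.7}
$$
This proves (10).

The uniform quantile process $\sqrt n(U_{n:\lceil n\tau\rceil}-\tau)$ converges weakly to $\mathbb G$ in $\ell^\infty(0,1)$ (van der Vaart and Wellner, 1996, Section 3.9.4). Since $\beta'$ is uniformly continuous,
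$$
\sqrt n\,\{\beta^o(\tau)-\beta(\tau)\}=\beta'(\tau)\,\sqrt n\,(U_{n:\lceil n\tau\rceil}-\tau)+o_p(1)
$$
uniformly in $\tau$. Together with (A.7), this gives the stated limit.

(ii) Put $R_n=\sqrt n\{\check\beta_k(\tau_0)/v_k-\tau_0\}$. By hypothesis, $R_n$ converges in distribution to $\mathcal N(0,\tau_0(1-\tau_0))$ along $P_0$. The observables have the same law under $P_1$, so the same limit holds there. Under $P_1$,
$$
\sqrt n\,\{\check\beta_k(\tau_0)-\beta_k(\tau_0)\}/v_k=R_n+b_n,\qquad b_n=\sqrt n\{\tau_0-g_T(\tau_0)\}\ge c\sqrt n\,T^{-s\gamma}.
$$
This is assertion (ii).

It remains to exclude oracle equivalence when (11) fails. Pass to a subsequence on which $b_n\ge b>0$. An oracle equivalent estimator would satisfy the hypothesis of (ii), and hence
$$
\limsup P_1(R_n+b_n\le b/2)\le\lim P_1(R_n\le-b/2)<1/2 .
$$
Oracle equivalence along $P_1$ would also give
$$
R_n+b_n=\sqrt n\{g_T(U_{n:\lceil n\tau_0\rceil})-g_T(\tau_0)\}+o_p(1).
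$$
Since $g_T$ is increasing, this implies
$$
\liminf P_1(R_n+b_n\le b/2)\ge\lim P(U_{n:\lceil n\tau_0\rceil}\le\tau_0)=1/2,
$$
a contradiction. ∎

### Proof of Proposition 6

Let $J_n=\max_i\|\hat\beta_i-\beta(U_i)\|$. By (12), $EJ_n^p\le nMT^{-\kappa p}$.

Moving each number in a list by at most $\|x^*\|J_n$ moves each order statistic by at most that amount. If individual $i$ has the $j$th smallest fitted value, it follows that
$$
L|U_i-U_{n:j}|\le|x^{*\top}\beta(U_i)-x^{*\top}\beta(U_{n:j})|\le2\|x^*\|J_n .
$$
Therefore
$$
\sup_\tau\|\hat\beta(\tau)-\beta^o(\tau)\|\le(1+2M\|x^*\|/L)\,J_n=O_p(n^{1/p}T^{-\kappa}).
$$
This is $o_p(n^{-1/2})$ under the stated rate condition, and (2) follows as in Theorem 5(i).

Now suppose that the rate condition fails. Use the design (A.1) with $g=\mathrm{id}$, and call an individual noisy when $U_i\le1/n$. Give noisy individuals errors $\xi_{it}=\pm A$, with independent fair signs on the at most $2m$ spells of length $\ell$, where
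$$
A=\epsilon\min\{n^{1/p}T^{-\kappa},\,n^{-1/2}\}.
$$
Then $\alpha_i=0$. For small $\epsilon$, (A.2) gives Assumption 3. The full-sample average Gram matrix also has a bounded inverse, so (12) holds as well.

With probability at least $1-\exp(-4^{-m})$, some noisy individual has only negative signs. For that individual, $\hat\beta_i=(U_i-A)v$. On this event,
$$
\sqrt n\,x^{*\top}\{\hat\beta(1/n)-\beta(1/n)\}\le-L\sqrt n\,A .
$$
The right side stays away from zero along a subsequence. But (2) would force the left side to tend to zero in probability, because $\beta'\mathbb G$ has continuous paths that vanish at zero. ∎

### Proof of Corollary 7

Work on the event where (A.7) and (B.3) hold, and put $D_n=\sup_{0\le u\le1}|F_{n,U}(u)-u|$.

Suppose that $D_n\le c_*/\sqrt n-1/n$. Given $\tau$, let $u$ be the point of $[1/(2n),1-1/(2n)]$ nearest to $F_{n,U}(\tau)$. Then $|u-\tau|\le c_*/\sqrt n$, and (B.3) gives $|U_{n:\lceil nu\rceil}-\tau|\le C\log n/n$. For large $n$,
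$$
\|\beta(\tau)-\tilde\beta(u)\|\le C\log n/n+C\delta_n/\sqrt n\le\sqrt{\delta_n/n}.
$$
Coverage thus holds at every $\tau$.

Conversely, suppose that coverage holds at every $\tau$. Given $\tau$, let $u$ be as in the definition of $\mathcal C_n(\tau)$. By (A.7) and monotonicity, $|\tau-U_{n:\lceil nu\rceil}|\le C\sqrt{\delta_n/n}$. By (B.3), $|F_{n,U}(\tau)-u|\le C\sqrt{\delta_n/n}$. Hence $\sqrt nD_n\le c_*+C\sqrt{\delta_n}$.

The law of $\sqrt nD_n$ does not depend on $P$ and converges to the continuous law of $\sup|\mathbb G|$. The two implications therefore prove the claim. ∎

## Appendix B: Additional proofs

**Lemma B.1** (Exponents). *We have $\sigma^p\le h_T^{s+p}$, with equality in the first case of (6). If $p>2$, then*
$$
q(h_T)^{1-2/p}\sigma^2\le h_T^{s+2}.
$$
*In the second and third cases of (6), this is an equality and $q(h_T)\ge h_T^s$.*

*Proof.* In the first case, $\sigma^p=h_T^{s+p}$ by definition. If also $p>2$, then $q(h_T)\le T^{-a}\le h_T^s$, which gives the displayed inequality.

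In the other cases $p>2$. The inequality $\gamma_3\le\gamma_1$ is equivalent to $(s-1)(p-2)\ge0$, so it holds. As a function of $a$, the exponent $\gamma_2$ is affine with slope in $(0,1/s)$. It equals $\gamma_3$ at $a=\gamma_3$ and equals $\gamma_1$ at $a=s\gamma_1$. Hence $\gamma\le\gamma_1$, which gives $\sigma^p\le h_T^{s+p}$.

In the second case these facts also give $\gamma\le a\le s\gamma$, so $q(h_T)=T^{-a}\ge h_T^s$. In the third case $a\le\gamma$, so $q(h_T)=h_T\ge h_T^s$. The equalities now follow from (5). ∎

**Lemma B.2** (Perturbation). *Let $\psi$ be smooth and supported in $[-2,2]$, with $\psi(0)\ge1/2$ and derivatives of orders $0,\dots,r+1$ bounded by $C_\psi$. Let $0<2h\le\min\{\tau_0,1-\tau_0\}$ and $\Delta(y)=\epsilon h^s\psi((y-\tau_0)/h)$. There is $\epsilon_0>0$, depending only on $C_\psi$ and the fixed constants, such that the following holds for $0<\epsilon\le\epsilon_0$.*

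*We have $|\Delta'|\le1/2$, and $\mathrm{id}+\Delta$ is a distribution function on $[0,1]$. If $g$ is its inverse, then $g(u)v$ satisfies Assumption 2 and $g(\tau_0)\le\tau_0-\epsilon h^s/4$.*

*Proof.* The first two claims follow from $|\Delta'|\le\epsilon C_\psi h^{s-1}$ and the support of $\Delta$.

Write the inverse of $z\mapsto z+\epsilon h^{s-1}\psi(z)$ as $z\mapsto z+\tilde\psi(z)$. Repeated differentiation of
$$
\tilde\psi(z)=-\epsilon h^{s-1}\psi(z+\tilde\psi(z))
$$
gives $|\tilde\psi^{(j)}|\le C\epsilon h^{s-1}$ for $j\le r+1$. Since $g(u)=u+h\tilde\psi((u-\tau_0)/h)$,
$$
|(g-\mathrm{id})^{(j)}|\le C\epsilon h^{s-j},\qquad j\le r+1 .
$$
If $r\ge1$, it follows that
$$
|g^{(r)}(u)-g^{(r)}(\tilde u)|\le C\epsilon\min\{h^{s-r},\,h^{s-r-1}|u-\tilde u|\}\le C\epsilon|u-\tilde u|^{s-r}.
$$
If $r=0$, only the bound $|g'-1|\le C\epsilon$ is needed. Because $\|v\|<M$ and $x^{*\top}v>L$, Assumption 2 holds for small $\epsilon$.

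Finally, $\mathrm{id}+\Delta$ has slope at most $2$, and its value at $\tau_0$ is at least $\tau_0+\epsilon h^s/2$. This gives the separation. ∎

**Lemma B.3** (Polarization). *Let $z_1,\dots,z_m$ be vectors and $\bar z_S=|S|^{-1}\sum_{j\in S}z_j$. For $0\le k\le m$ and any $k$-linear form $\mathcal A$,*
$$
\sum_Sw_S\,\mathcal A[\bar z_S,\dots,\bar z_S]=\frac1{m!}\sum_{\varpi}\mathcal A[z_{\varpi(1)},\dots,z_{\varpi(k)}],
$$
*where $\varpi$ runs over the permutations of $\{1,\dots,m\}$. In particular, $\sum_Sw_S=1$.*

*Proof.* Expand by multilinearity, and write $|S|^{m-k}$ as a sum of ones over $m-k$ further indices in $S$. The left side becomes
$$
\frac1{m!}\sum_{j_1,\dots,j_m}\mathcal A[z_{j_1},\dots,z_{j_k}]\sum_{S\supseteq\{j_1,\dots,j_m\}}(-1)^{m-|S|}.
$$
The inner sum equals one if $(j_1,\dots,j_m)$ is a permutation, and zero otherwise. ∎

**Lemma B.4** (Jackknife bias). *Let $P\in\mathcal P_T$, $\|x-x^*\|\le L/(2M)$ and $h_T\le h\le1$. Put $\theta_i=x^\top\beta(U_i)$ and $\hat\theta_{iS}=x^\top\hat\beta_{iS}$.*

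*(i) For every $S$, $P(|\hat\theta_{iS}-\theta_i|>h)\le Ch^s$.*

*(ii) Let $f$ be smooth, with $|f^{(j)}|\le C_fh^{-j}$ for $0\le j\le d+1$. Suppose that $f'$ vanishes outside a closed interval $I$ of length $2h$. Then, with $C$ also depending on $C_f$,*
$$
\Big|E\sum_Sw_Sf(\hat\theta_{iS})-Ef(\theta_i)\Big|\le Ch^s .
$$

*Proof.* For a pair $z=(D,b)$ with $\|z\|\le1/2$, put $\Gamma(z)=(I_K+D)^{-1}b$. On this set, $\Gamma$ has bounded derivatives of every order, and $\|\Gamma(z)\|\le2\|z\|$.

Let $\bar Z_{iS}=|S|^{-1}\sum_{j\in S}Z_{ij}$. By convexity, $E\|\bar Z_{iS}\|^p\le M\sigma^p$. If $\|\bar Z_{iS}\|\le1/2$, the Gram matrix for $S$ is invertible and
$$
\hat\beta_{iS}-\beta(U_i)=\Gamma(\bar Z_{iS}).
$$
Thus $|\hat\theta_{iS}-\theta_i|>h$ implies $\|\bar Z_{iS}\|>ch$. Markov's inequality and Lemma B.1 give (i).

For (ii), let $\Pi_i$ be the Taylor polynomial of degree $d$ at zero of the map $z\mapsto f(\theta_i+x^\top\Gamma(z))$. Its constant term is $f(\theta_i)$. Its coefficients of degree $k\ge1$ are functions of $W_i$, bounded by $Ch^{-k}\mathbf 1\{\theta_i\in I\}$. For every value of the data,
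$$
|f(\hat\theta_{iS})-\Pi_i(\bar Z_{iS})|\le C(\|\bar Z_{iS}\|/h)^p. \tag{B.1}
$$
When $\|\bar Z_{iS}\|\le h/2$, this follows from Taylor's theorem and $d+1\ge p$. Otherwise, the left side is at most $C\sum_{k=0}^d(\|\bar Z_{iS}\|/h)^k$, and (B.1) follows from $d<p$. The remainders therefore contribute at most $C\sigma^p/h^p\le Ch^s$ to the bias.

By Lemma B.3, $\sum_Sw_S\Pi_i(\bar Z_{iS})-f(\theta_i)$ is a sum of boundedly many terms $c_i\zeta_1\cdots\zeta_k$ with $1\le k\le d$. Here $c_i$ is a function of $W_i$ with $|c_i|\le Ch^{-k}\mathbf 1\{\theta_i\in I\}$. The factors $\zeta_1,\dots,\zeta_k$ are coordinates of $Z_{ij_1},\dots,Z_{ij_k}$ from distinct blocks $j_1<\dots<j_k$.

Terms with $k=1$ occur only if $p>1$, and they have mean zero by Assumption 3(ii).

Terms with $k\ge2$ occur only if $p>2$. For these I use Davydov's inequality (Hall and Heyde, 1980, Corollary A.2). If $R_1$ and $R_2$ are measurable with respect to σ-fields with strong mixing coefficient $\alpha$, and $1/p_1+1/p_2<1$, then
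$$
|\mathrm{Cov}(R_1,R_2)|\le8\,\alpha^{1-1/p_1-1/p_2}\|R_1\|_{L^{p_1}}\|R_2\|_{L^{p_2}}.
$$
Apply this conditionally on $W_i$, with $R_1=\zeta_1\cdots\zeta_{k-1}$, $R_2=\zeta_k$, $p_1=p/(k-1)$ and $p_2=p$. Put $\mu_i=\sum_jE[\|Z_{ij}\|^p\mid W_i]$. Since $\zeta_k$ is conditionally centered, Hölder's inequality gives
$$
|E[\zeta_1\cdots\zeta_k\mid W_i]|\le8\,\alpha_i^{1-k/p}\mu_i^{k/p}.
$$
The density of $\theta_i$ is at most $2/L$, so $E[\alpha_i\mathbf 1\{\theta_i\in I\}]\le Cq(h)$. A second application of Hölder's inequality gives
$$
|E[c_i\zeta_1\cdots\zeta_k]|\le Ch^{-k}\big(E[\alpha_i\mathbf 1\{\theta_i\in I\}]\big)^{1-k/p}(E\mu_i)^{k/p}\le C\,q(h)^{1-k/p}(\sigma/h)^k .
$$
The logarithm of $q(h)^{1-k/p}(\sigma/h)^k$ is affine in $k$. For $2\le k\le p$, this quantity is therefore at most
$$
\max\big\{q(h)^{1-2/p}\sigma^2/h^2,\ \sigma^p/h^p\big\}.
$$
Both entries are nonincreasing in $h$. By Lemma B.1, both are at most $h_T^s$ when $h=h_T$. They are thus at most $h^s$, which proves (ii). ∎

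**Lemma B.5** (Empirical measures). *Let $P_n$ be the empirical measure of $n\ge2$ iid points in $\mathbb R^2$ with law $P$. With probability at least $1-2/n$, every product $A$ of two intervals satisfies*
$$
|P_nA-PA|\le C\Big(\sqrt{\frac{PA\,\log n}{n}}+\frac{\log n}{n}\Big). \tag{B.2}
$$
*Also, with probability at least $1-2/n$, all $u,\tilde u\in[0,1]$ satisfy*
$$
\tfrac12|u-\tilde u|-C\frac{\log n}{n}\le|F_{n,U}(u)-F_{n,U}(\tilde u)|\le2|u-\tilde u|+C\frac{\log n}{n}. \tag{B.3}
$$

*Proof.* I use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, put
$$
b=2\sqrt{\{\log\mathbb S(2n)+\log(4/\epsilon)\}/n}.
$$
Each of the bounds $PA-P_nA\le b\sqrt{PA}$ and $P_nA-PA\le b\sqrt{P_nA}$ holds simultaneously over the class with probability at least $1-\epsilon$.

Products of two intervals have $\mathbb S(2n)\le(2n+1)^4$. Take $\epsilon=1/n$ and solve the second bound for $P_nA$ to obtain (B.2). For (B.3), apply (B.2) to the points $(U_i,0)$ and use $C\sqrt{yz}\le y/2+C^2z/2$. ∎
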